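# When Logic Replaces Labels: Identification and Sharp Rates for Label-Free Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor's unlabelled answers to logically related questions can refute its calibration. We ask when they determine it. Suppose that each answer is an unknown monotone distortion, different for every question, of a calibrated belief whose density on the coherent polytope is bounded above and below. We settle this problem for every finite logical structure. Unlabelled answers determine all the calibration maps, unless some logically independent group of questions is related, up to negation, only by implications. When the maps are determined, the minimax error from $n$ inputs, uniformly over probabilities bounded away from $0$ and $1$, is $n^{-1/k+o(1)}$. The integer $k$ is read off the faces of the polytope, and every positive integer occurs. A partition into three or more labels has $k=1$, and two events with their conjunction have $k=2$. For these two orders, observing every label does not improve the exponent. One rank estimator attains all the rates, with nearly optimal dependence on bounded perturbations and gross errors. Identification also survives unknown noise of any size, given three independent wordings and a completeness condition.

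## 1 Introduction

A predictor that returns a probability for any question is usually asked many related questions about each input, and few of the answers are ever labelled. Kato (2026) found how much such answers can refute: the sharp label-free lower bound on a calibration error is the value of a Dutch book. These bounds are one-sided. They cannot show that a predictor is calibrated, they do not say which question is at fault, and they do not supply the calibration maps that a labelled audit would produce.

We ask when logic can do all of the work of the labels. Some assumption is needed, since a coherent predictor may have nothing to do with the label. Our main assumption is that recalibration can succeed: some monotone maps, one for each question, turn the answers into a jointly calibrated belief. The maps are unknown, and no question is assumed to be calibrated already.

The answer depends on the logic. Consider the overconfident distortion $x\mapsto x^2/\{x^2+(1-x)^2\}$. It commutes with negation and preserves order, so no number of paraphrases, negations or nested events exposes it. A conjunction does. The coherent probabilities $(\frac34,\frac34,\frac12)$ of $A$, $B$ and $A\cap B$ become $(0.9,0.9,0.5)$, which violates $x_A+x_B-x_{A\cap B}\le1$. These three questions satisfy no identity, and each may have its own distortion. We show that their inequalities nevertheless determine all three distortions.

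Section 3 characterises the logical structures that determine the probability scale. Section 4 attaches an integer to each of them and states the main result, that its reciprocal is the minimax exponent (Theorem 6). Section 5 gives the estimator.

*Contributions.* That an additive identity fixes a scale up to an affine map is classical (Section 6). We treat arbitrary logical structures, where the information may lie entirely in inequalities, and we remove the affine ambiguity.

1. *What is identifiable.* Implicational factors are the only obstruction (Theorem 3), also under noise (Theorem 4).
2. *How fast.* We determine the minimax exponent of every structure (Theorem 6). The possible exponents are $1,\frac12,\frac13,\dots$ and $0$ (Proposition 7).
3. *Two-sided audits.* Within the model, each question's calibration error can be estimated and removed without labels (Corollary 9).

*What the guarantees concern.* They hold within the model of Section 2, whereas Kato's certificates need no assumption on the labels given the answers. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendices A–C.

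## 2 Setup

*Bundles and worlds.* Following Kato (2026), a *bundle* $F\in[0,1]^m$ lists the answers to $m$ questions about one input. The indicator vector $Z$ of the queried events lies in a known set of worlds $\mathcal Z\subseteq\{0,1\}^m$. No event is sure or impossible. The coherent polytope $\mathcal C=\operatorname{conv}\mathcal Z$ has dimension $r$, and $U$ is the uniform law on it. Distances are in the supremum norm. Interiors and boundaries are relative, and codimensions are taken in $\mathcal C$.

*The model.* Fix $0<\kappa\le\frac12$ and $\sigma,\eta\in[0,1]$. A member of the model consists of nondecreasing *calibration maps* $g_i:[0,1]\to[0,1]$ and a law of $(F,p,Z)$ such that
$$
\mathbb E[Z\mid F,p]=p,\qquad \kappa U\le\operatorname{Law}(p)\le U/\kappa,\qquad \Pr\{\|g(F)-p\|>\sigma\}\le\eta. \tag{1}
$$
Here $g$ acts coordinatewise and $p$ is an unobserved *belief*. In the *exact model*, $\sigma=\eta=0$, the first and third conditions say that $g(F)$ is jointly calibrated. In general $\sigma$ allows rounding and other bounded perturbations, and $\eta$ allows inputs with arbitrary answers. Neither the maps nor the density need be smooth. Some condition on the spread of the belief is necessary.

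**Counterexample 1 (Shrinkage).** Let $F\sim U$ and $x^*\in\mathcal C$. Both $p=F$ and $p=(F+x^*)/2$ are coordinatewise increasing functions of $F$, and each is calibrated under some label law. Without the density bounds, no logical structure tells them apart.

*Risk.* We observe the bundles of $n\ge2$ i.i.d. items. For a fixed $0<\tau\le\frac14$ the loss is
$$
d_\tau(\hat g,g)=\max_i\,\sup\{|\hat g_i(f)-g_i(f)|:\tau\le g_i(f)\le1-\tau\}.
$$
We write $R_n(\sigma,\eta)$ for its minimax expectation over the model.

*Relations.* A *relation* is an inequality $\sum_{i\in S}a_ix_i\le b$, with $S\neq\emptyset$ and all $a_i\ne0$, that has three properties:

- it holds on $\mathcal C$;
- its equality set $D\subseteq\mathcal C$ is a facet or $\mathcal C$ itself;
- $S$ is a *minimal dependent set* on $D$, meaning that no proper subset of these coordinates satisfies a nontrivial affine equation there.

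A relation is an *identity* if $D=\mathcal C$. It is *short* if $|S|=2$ and *long* if $|S|\ge3$. Its *slack* is $\operatorname{sl}(x)=b-\sum_{i\in S}a_ix_i$.

## 3 What Is Identifiable Without Labels

**Definition 2.** A nonempty set $J$ of questions is an *implicational factor* if $\mathcal Z=\mathcal Z_J\times\mathcal Z_{J^c}$ and, after some questions are negated, $\mathcal Z_J$ is the solution set of a system of implications $z_i\le z_j$.

An event with its negation is an example, and so is a chain of nested events. Three mutually exclusive events are not: no choice of negations turns all three exclusions into implications.

A *rescaling* is a map $h(x)=(h_1(x_1),\dots,h_m(x_m))$ whose components are increasing bi-Lipschitz bijections of $[0,1]$. In the exact model, two beliefs that explain the same answers differ by a rescaling that maps $\mathcal C$ onto itself (Lemma 13).

**Theorem 3 (Rigidity).** The identity is the only rescaling with $h(\mathcal C)=\mathcal C$ if and only if the bundle has no implicational factor.

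For such bundles the ranks of the answers determine the probabilities behind them. The conclusion extends to noisy answers. Suppose that each input is queried three times, with independently drawn wordings.

**Theorem 4 (Unknown noise).** Suppose there is no implicational factor. Let $p$ satisfy the density bounds in (1), with $\mathbb E[Z\mid p]=p$. Given $p$, let $Z$ and three bundles be independent, the bundles having a common unknown law $K(\cdot\mid p)$. Assume that

1. $\mathbb E[F_i\mid p]=\gamma_i(p_i)$ for unknown continuous, strictly increasing functions $\gamma_i$;
2. the functions $K\phi=\mathbb E[\phi(F)\mid p]$, for bounded measurable $\phi$, are dense in $L^2(U)$.

Among such models, the law of the three bundles determines the law of $(p,F)$. It therefore determines $\mathbb E[Z\mid F]$ and the mean, marginal and joint calibration errors.

Both assumptions hold if each $F_i$ is a continuous, strictly increasing function of $\operatorname{logit}p_i+\zeta_i$, where $\zeta$ is an independent Gaussian vector with any nonsingular covariance. The second holds because Gaussian convolution is injective on finite signed measures.

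## 4 The Order of a Bundle and Its Rate

Long relations force the ambiguity in the scale to be affine. The remaining ambiguity is resolved by inputs on which some event is nearly certain or nearly excluded. Such inputs are rare when they lie near a face of high codimension, and their rarity sets the rate.

An *end* is a pair $(i,e)$ with $e\in\{0,1\}$. Its *depth* is the least codimension of $D\cap\{x_i=e\}$ over the long relations with $i\in S$, and is infinite if there is none. For $j\ge0$, let $\mathcal N_j$ be the space of tuples $A=(A_1,\dots,A_m)$ of affine functions of one variable such that

- $\sum_{i\in S}a_iA_i(x_i)=0$ on $D$, for every short or long relation;
- $A_i(e)=0$ for every end of depth at most $j$.

**Definition 5.** The *order* $k$ of a bundle is $\infty$ if it has an implicational factor. Otherwise $k=1$ if every question belongs to a long identity. In the remaining case, $k$ is the least $j\ge2$ with $\mathcal N_j=\{0\}$.

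Given the faces of $\mathcal C$, the order is found by linear algebra in $2m$ unknowns. Without an implicational factor it is at most $r$ (Lemma 14).

**Theorem 6 (The minimax rate of every logical structure).** Fix $\mathcal Z$, $\kappa$, $\tau$ and $0<\beta<1$. There are constants $c,C>0$, depending only on these, such that for all $n,\sigma,\eta$:

1. If $k=\infty$, then $R_n(\sigma,\eta)\ge c$.
2. If $k<\infty$ and $\varepsilon=\sigma+(\eta+n^{\beta-1})^{1/k}$, then
$$
c\,\bigl\{\sigma+(\eta+1/n)^{1/k}\bigr\}\;\le\;R_n(\sigma,\eta)\;\le\;C\,\varepsilon\log^2(2+1/\varepsilon).
$$
In particular $R_n(0,0)=n^{-1/k+o(1)}$.
3. If $k\le2$, the lower bound holds even for estimators that observe all $n$ labels.

**Proposition 7 (Every order occurs).**

(a) A bundle of events about one label has order $1$ if the label has at least three values and the bundle contains all its atoms.

(b) Two logically independent events and their conjunction have order $2$.

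(c) Three exclusive, non-exhaustive events, with a chain of $j\ge0$ strictly smaller nonempty events inside the first, have order $j+2$.

Both logical structures in the real-data study of Kato (2026) fall under (a). The complement pair in that paper's separation and discontinuity examples has infinite order. For comparison, estimating a monotone calibration map from $n$ labels, with no use of other questions, has root-mean-square error of order $n^{-1/3}$ (Li and Yang, 2026).

## 5 A Rank Estimator

The estimator looks for maps that make the answers coherent and spread them over the whole polytope. Let $\mathcal S_\ell$ consist of the sets $Q\cap\prod_iX_i$, where $Q$ is an intersection of at most $2m$ half-spaces and each $X_i$ is a union of at most $\ell$ intervals. Call $q_1,\dots,q_n\in\mathcal C$ *spread* if, for all $\ell\ge1$ and $W\in\mathcal S_\ell$,
$$
\frac\kappa2\,U(W)-\frac{C_0\ell\log n}{n}\;\le\;\frac{\#\{t:q_t\in W\}}{n}\;\le\;\frac2\kappa\,U(W)+\frac{C_0\ell\log n}{n}.
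$$
Here $C_0$ is a sufficiently large constant depending on $m$. Nondecreasing maps $\hat g_i:[0,1]\to[0,1]$ *fit* if some spread sequence satisfies $\|\hat g(F_t)-q_t\|\le\sigma$ for all but $2\eta n+C_0\log n$ items.

The estimator returns any maps that fit, and the identity if none do. The admissible values $\hat g_i(F_{ti})$ depend only on the ranks and ties of the answers. There are finitely many such patterns, so the choice can be made measurable.

**Theorem 8 (Every fit is accurate).** Let $k<\infty$, and let $\varepsilon$ be as in Theorem 6. With probability at least $1-1/n$, the true $g$ fits and every fitting $\hat g$ satisfies
$$
d_\tau(\hat g,g)\le C\varepsilon\log^2(2+1/\varepsilon).
$$
On the same event, $\Delta=\max_i\sup_f|\hat g_i(f)-g_i(f)|$ is bounded by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$.

**Corollary 9 (Attribution and repair).** On a fresh item, the calibration error $\mathrm{ECE}_1(F_i)=\mathbb E|F_i-\mathbb E[Z_i\mid F_i]|$ of every question satisfies
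$$
\bigl|\mathrm{ECE}_1(F_i)-\mathbb E|F_i-\hat g_i(F_i)|\bigr|\le\Delta+\sigma+\eta.
$$
The same quantity bounds the joint calibration error $\mathbb E|\hat g_i(F_i)-\mathbb E[Z_i\mid\hat g(F)]|$ of each repaired answer. It also bounds that answer's excess Brier score over the best function of the whole bundle.

## 6 Related Work

*Calibration without labels.* Our setting comes from Kato (2026). Kong et al. (2026) improve a predictor's proper loss using a reference predictor assumed to be calibrated, without identifying its calibration map. Dey et al. (2026) exhibit two populations with the same unlabelled law that call for different maps. Li and Yang (2026) find minimax rates for many monotone maps from labels, sharing a common shape across questions instead of logical relations. Burns et al. (2023) use negation to extract latent beliefs, and Farquhar et al. (2023) show that this constraint does not single them out. Theorem 3 says which constraints fix the scale once the ranking is right.

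*Scales from additivity.* Recovering a scale from an additive law goes back to Cox (1946), Debreu (1960) and Luce and Tukey (1964), and rests on the Cauchy and Pexider equations (Aczél, 1966). The closest statistical work is that of Yang et al. (2020) and Lyu and Fu (2021). They remove unknown coordinatewise distortions, up to affine maps, using a sum-to-one identity. Lyu and Fu bound a measure of the remaining nonlinearity by $O(n^{-1/4})$. These works concern identities, and do not give the classification of structures or the orders $k\ge2$.

*Techniques.* Implicational factors correspond to the order polytopes of Stanley (1986). Lemma 11 is a stability statement in the tradition of Hyers (1941), proved through compact conditional expectations as in Breiman and Friedman (1985). Our passage from average to uniform error adapts self-correction (Blum et al., 1993) and expander decoding (Sipser and Spielman, 1996). The lower bounds use perturbations familiar from support estimation (Korostelev and Tsybakov, 1993). That three draws identify a finite mixture of linearly independent laws is known (Allman et al., 2009; Vandermeulen and Scott, 2019), and Theorem 4 uses an operator form of this idea. Modelling reported probabilities as true judgements plus noise follows Erev et al. (1994).

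## 7 Limitations

*The model.* If the belief behind the answers is itself miscalibrated, the estimator recovers that belief with its errors. Failure to find a fit refutes the model, but finding one does not confirm it. The model is intended for separately asked questions. A normalised choice among three or more labels satisfies the exact model only if its distortion is affine.

*Spread.* The density bounds become demanding as the dimension grows, and the order is defined relative to them. In Proposition 7(c), extra questions slow the rate because a belief spread over the larger polytope rarely excludes the first event.

*Constants and computation.* Some constants come from compactness arguments and are not explicit. The rates hold away from $0$ and $1$, and at the ends we claim only consistency. We give no efficient algorithm for finding a fit, and we report no experiments.

## 8 Conclusion

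When miscalibration is a monotone distortion of a calibrated, well-spread belief, the logical structure decides whether labels are needed and how fast one can learn without them. Paraphrases, negations and nested events leave the scale free. Without an implicational factor the scale is determined, at a rate given by the order. An auditor who can choose the questions should include a partition into at least three parts.

## Appendix A. Proofs for Section 3

Negating a question reflects a coordinate and affects none of the statements. We use two elementary facts.

First, $\mathcal C$ is the solution set of its relations, which are finite in number up to scaling. Indeed, the affine equations valid on a face are spanned by those of minimal support. So the identities cut out the affine hull. On each facet some minimal equation fails on $\mathcal C$, and with a suitable sign it gives the facet inequality.

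Second, consider a short or long relation. Each $x_i$ with $i\in S$ is nonconstant on $D$, so it ranges over $(0,1)$ on the interior of $D$. The affine hull of $D$ projects onto the hyperplane $\{\operatorname{sl}=0\}$ of $\mathbb R^S$. For a short relation this hyperplane is $x_i=x_j$ or $x_i+x_j=1$, because the vertices have coordinates $0$ and $1$.

**Lemma 10 (Links).** Call a question *linked* if it belongs to a long relation, or is joined to such a question by a chain of short relations. If some questions are not linked, they form an implicational factor.

*Proof.* Let $J$ be the set of unlinked questions. Every relation is supported in $J$ or in its complement, so $\mathcal C$ and $\mathcal Z$ factor accordingly. The relations in $J$ are short or are bounds $0\le x_i\le1$. The point $(\frac12,\dots,\frac12)$ satisfies all of them, the short ones with equality. Hence some vertex of $\mathcal C_J$ satisfies all the short ones with equality. Negate questions so that this vertex is $0$. Every short relation in $J$ then reads $x_i\le x_j$. ∎

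For $s\ge3$, let $\Sigma=\{y\in\mathbb R^s:\sum_jy_j=0\}$ and $\Omega=\Sigma\cap[-1,1]^s$. Let $\mathcal A$ be the space of tuples of functions $y\mapsto\lambda y+b_j$ with a common slope and $\sum_jb_j=0$.

**Lemma 11 (Stability of additivity).** Let $\phi_1,\dots,\phi_s$ be integrable on $[-1,1]$, and put $\Phi(y)=\sum_j\phi_j(y_j)$. Let $A\in\mathcal A$ be nearest to $\phi$ in $L^1$. Then
$$\|\phi-A\|_1\le C_s\|\Phi\|_{L^1(\Omega)}.$$
If $\phi$ is continuous, then also $\|\phi-A\|_\infty\le C_s\sup_\Omega|\Phi|$.

*Proof.* Under the uniform law on $\Omega$, each coordinate has a density bounded below on $[-1,1]$, and each pair has a bounded density. Thus
$$(\mathbb E[\Phi\mid y_j])_j=\phi+\Pi\phi,$$
where $\Pi$ is a matrix of integral operators with bounded kernels. It maps $L^1$ boundedly to $L^\infty$ and is compact on $L^2$. So $\Pi^2$ is compact on $L^1$.

Suppose $\Phi=0$ almost everywhere. Take $y_1,\dots,y_{s-1}$ as coordinates and apply $\partial_1\partial_2$ in the sense of distributions. This gives $\phi_s''=0$. By symmetry every $\phi_j$ is affine, and so $\phi\in\mathcal A$.

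If the first inequality failed, there would be tuples $\phi^n$ of norm $1$, at distance $1$ from $\mathcal A$, with $\Phi^n\to0$. Then $\phi^n+\Pi\phi^n\to0$, and hence $\phi^n-\Pi^2\phi^n\to0$. A subsequence converges. Its limit has $\Phi=0$ and lies at distance $1$ from $\mathcal A$, a contradiction.

The second inequality follows from the first and from $\phi-A=(\mathbb E[\Phi\mid y_j])_j-\Pi(\phi-A)$. ∎

Consider a polyhedron in a product of closed, possibly unbounded intervals. Call it *proper* if every coordinate that is constant on a face equals an endpoint of its interval there. The polytope $\mathcal C$ is proper in the cube.

**Lemma 12 (Faces go to faces).** Let $H$ be a coordinatewise increasing bi-Lipschitz bijection between two products of intervals. Suppose it maps a proper polyhedron $\mathcal K$ onto a proper polyhedron $\mathcal K'$. Then it maps each face onto a face, and interior onto interior. The two faces have the same dimension and the same minimal dependent sets.

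*Proof.* Let $D$ be a face of dimension $d$, and let $I$ be the set of coordinates constant on it. Fixing these coordinates at their values defines a face $\mathcal K_0\supseteq D$. Since $H$ maps endpoints to endpoints, $\mathcal K_0'=H(\mathcal K_0)$ is a face of $\mathcal K'$.

At almost every $x\in D$, each $H_j$ with $j\notin I$ has a positive derivative at $x_j$. The resulting invertible linear map takes the tangent cone of $\mathcal K_0$ at $x$ onto that of $\mathcal K_0'$ at $H(x)$. The largest subspace in a tangent cone has the dimension of the smallest face containing the point. So $H(x)$ lies in a $d$-dimensional face.

By continuity, $H$ maps the union of the faces of dimension at most $d$ into the corresponding union. The same holds for $H^{-1}$. The interiors of the $d$-dimensional faces are the connected components of the difference between two consecutive unions, so $H$ matches them.

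Finally, for any set of coordinates, the projections of $D$ and $H(D)$ are bi-Lipschitz images of each other and have equal dimension. These dimensions determine the minimal dependent sets. ∎

**Lemma 13 (Quantile maps).** The $i$th marginal $U_i$ of $U$ has a density comparable to $x^{d_0-1}(1-x)^{d_1-1}$, where $d_e$ is the codimension of $\mathcal C\cap\{x_i=e\}$. If two laws have densities within fixed factors of that of $U_i$, the increasing map $h_i$ carrying one to the other is bi-Lipschitz. Its constant depends only on these factors and on $\mathcal C$.

*Proof.* The slice $x_i=x$ of $\mathcal C$ is $(1-x)D_0+xD_1$, where $D_e=\mathcal C\cap\{x_i=e\}$. Its volume is a polynomial in $x$ that is positive on $(0,1)$ and vanishes to order $r-1-\dim D_e$ at $e$.

Comparing the masses of $[0,x]$ and $[0,h_i(x)]$ gives $h_i(x)\asymp x$. Likewise $1-h_i(x)\asymp1-x$. The derivative of $h_i$ is the ratio of the two densities at $x$ and at $h_i(x)$, so it is bounded above and below. ∎

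**Proof of Theorem 3.** Let $h(\mathcal C)=\mathcal C$. By Lemma 12, $h$ permutes the faces. It fixes the vertices, so it maps every face onto itself. Each relation therefore gives
$$\sum_{i\in S}a_i\{h_i(x_i)-x_i\}=0\qquad(x\in D).$$
For a long relation, apply Lemma 11 near each interior point of $D$. It shows that each $h_i$ with $i\in S$ is locally affine on $(0,1)$. Since $h_i$ fixes $0$ and $1$, it is the identity. A short relation passes this conclusion from one of its questions to the other. So $h_i$ is the identity for every linked question, and Lemma 10 gives one direction.

Conversely, let $J$ be an implicational factor, with the negations made. A point of $[0,1]^J$ that satisfies the implications is the average over $u\in(0,1)$ of the worlds $(\mathbf 1\{x_i>u\})_{i\in J}$. So these inequalities define $\mathcal C_J$. For $0<\delta<1$, applying
$$x\mapsto x+\delta x(1-x) \tag{2}$$
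to every coordinate in $J$ preserves $\mathcal C$. ∎

The proof also shows that there is no implicational factor when every question is linked.

**Proof of Theorem 4.** Let $(\mu,K,\gamma)$ and $(\mu',K',\gamma')$ give the same law of three bundles, where $\mu$ and $\mu'$ are the laws of the belief. Agreement on two bundles shows that $K\phi\mapsto K'\phi$ preserves inner products. By assumption 2 it extends to a unitary operator $\mathsf S:L^2(\mu)\to L^2(\mu')$ with $\mathsf S1=1$.

Agreement on three bundles gives $\mathsf S^*M_{K'\phi}\mathsf S=M_{K\phi}$, where $M$ denotes the bounded operator of multiplication. Multiplying these identities and evaluating at $1$ gives
$$\int\prod_jK\phi_j\,d\mu=\int\prod_jK'\phi_j\,d\mu'$$
for every finite family of bounded functions. Moments determine the laws of bounded vectors. Hence $(\gamma(p),K\phi(p))$ under $\mu$ has the law of $(\gamma'(p),K'\phi(p))$ under $\mu'$.

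In particular $\gamma_i$ and $\gamma_i'$ have the same range, and $h=\gamma'^{-1}\circ\gamma$ carries $\mu$ to $\mu'$. It is a rescaling by Lemma 13, and it maps the support $\mathcal C$ onto itself. By Theorem 3 it is the identity. So $\gamma=\gamma'$, $\mu=\mu'$, and $K\phi=K'\phi$ almost everywhere. Finally $\mathbb E[Z\mid F]=\mathbb E[p\mid F]$. ∎

## Appendix B. Proofs for Section 4

Let $A\in\mathcal N_0$. For a short or long relation, the affine function $\sum_Sa_iA_i(x_i)$ vanishes on $\{\operatorname{sl}=0\}$. So the $A_i$ with $i\in S$ have a common slope $\lambda$, and
$$\operatorname{sl}(x+A(x))=(1+\lambda)\operatorname{sl}(x)\qquad(x\in\mathbb R^m). \tag{3}$$

**Lemma 14.** Without an implicational factor, $k\le r$ and $\mathcal N_k=\{0\}$.

*Proof.* Both ends of a question in a long relation have depth at most $r$. So every $A\in\mathcal N_r$ vanishes on those questions, and by Lemma 10 on all questions. A long relation exists, so $r\ge2$. This proves the lemma unless $k=1$.

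If $k=1$, every facet of the form $\{x_i=e\}$ gives an end of depth $1$. So $A\in\mathcal N_1$ satisfies $\sum_Sa_iA_i(x_i)=0$ on $D$ for every relation, including those with $|S|=1$. At a vertex $z$, the normals of the tight relations span $\mathbb R^m$, so $A(z)=0$. Hence $A=0$. ∎

**Proof of Proposition 7.** In each case the relations below show that every question is linked.

(a) The atoms sum to one, which is a long identity. It remains one if an atom is replaced by a copy. Any other event is a sum of at least two atoms, but not all of them, and this is again a long identity.

(b) The polytope is the tetrahedron
$$x_3\ge0,\qquad x_3\le x_1,\qquad x_3\le x_2,\qquad x_1+x_2-x_3\le1.$$
It has no identity. The short relations force $A_1=A_2=A_3$, and the ends $(3,0)$ and $(1,1)$ have depth $2$. So $\mathcal N_2=\{0\}$.

(c) The polytope is a full-dimensional simplex of dimension $j+3$. Its only long relation is $x_1+x_2+x_3\le1$, and short relations join the chain to the first question. The ends $(2,0)$ and $(3,0)$ have depth $2$. The end $(1,0)$ has depth $j+2$, and $(2,1)$ and $(3,1)$ have depth $j+3$.

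The tuple equal to $x-1$ on the first question and its chain, and to $x$ on the other two, lies in $\mathcal N_{j+1}$. A tuple in $\mathcal N_{j+2}$ has $A_i(x)=\lambda x$ for all $i$, and the long relation forces $\lambda=0$. ∎

**Proof of Theorem 6.** The upper bound follows from Theorem 8. For the lower bounds we construct, for every small $\delta$, a rescaling $T$ with three properties:

- its bi-Lipschitz constant is as close to $1$ as we wish;
- it moves all points by $O(\delta)$, and some $T_i$ moves a point of $[\frac13,\frac23]$ by at least $c\delta$;
- both $G=\mathcal C\cap T^{-1}(\mathcal C)$ and $T(G)$ have $U$-measure $1-O(\delta^k)$, or measure $1$ if $k=\infty$.

*Infinite order.* Use (2).

*Order 2.* Some question $i$ lies in no long identity. So $x_i$ is not an affine function, on $\mathcal C$, of the questions other than its copies and negations. There is therefore a direction $v$ of the affine hull with $v_i=1$ that vanishes on all those other questions.

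Let $\psi$ be a tent function of small fixed slope, supported on $[\frac12-\delta,\frac12+\delta]$. On the affine hull, $T(x)=x+\psi(x_i)v$ acts coordinatewise. A point can enter or leave $\mathcal C$ only if $|x_i-\frac12|\le\delta$ and it lies within $O(\delta)$ of a facet. No facet has $x_i\equiv\frac12$, so such points have volume $O(\delta^2)$.

*Other finite orders.* For a small fixed tuple $A\ne0$ of affine functions, put
$$
T_i(x)=x+\delta A_i(x)-A_i(0)(\delta-x)_+-A_i(1)(x-1+\delta)_+ .
$$
If $k=1$, let $A$ be a constant direction of the affine hull. Then $T$ is a translation on $\mathcal C$ outside a set of volume $O(\delta)$, and the third property follows.

If $k\ge3$, take $A\in\mathcal N_{k-1}$. Then $T$ preserves the sign of the slack of every relation with $|S|\le2$. Consider a long relation. By (3), the sign of its slack, counting zero as a sign, can change only if $\operatorname{sl}(x)=O(\delta)$ and some $x_i$ with $i\in S$ is within $\delta$ of an end $e$ with $A_i(e)\ne0$. For such an end, $D\cap\{x_i=e\}$ has codimension at least $k$.

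The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints (Hoffman, 1952). So every point that enters or leaves $\mathcal C$ is within $O(\delta)$ of a face of codimension at least $k$. These neighbourhoods have $U$-measure $O(\delta^k)$.

*Two members of the model.* In the first, $F=p\sim U$ and $g$ is the identity. In the second, $g=T$ and $F=T^{-1}(p)$, where the law of $p$ is proportional to
$$T_\#(U|_G)+U|_{\mathcal C\setminus T(G)}.$$
The normalising constant is $1+O(\delta^k)$. By the first property of $T$, the density with respect to $U$ lies in $[\frac12,2]$. In both members, draw $Z$ from the barycentric coordinates of $p$ in a fixed triangulation of $\mathcal C$ with vertices in $\mathcal Z$.

The two laws of $F$ are within $O(\delta^k)$ in total variation, and they are equal if $k=\infty$. The two losses of any estimate add up to at least $c\delta$. A fixed $\delta$ proves part 1. For finite $k$, take $\delta$ to be a small multiple of $n^{-1/k}$. The laws of the samples are then within $\frac12$ in total variation, so the risk is at least $cn^{-1/k}$.

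Next take $\delta$ to be a small multiple of $\eta^{1/k}$, and couple the two bundles so that they differ with probability at most $\eta$. The first bundle, with the second belief and $g=T$, satisfies (1). The observed laws now coincide, so the risk is at least $c\eta^{1/k}$. If $\delta$ is a small multiple of $\sigma$, the first law satisfies (1) with both $g=\mathrm{id}$ and $g=T$. This gives $c\sigma$ and completes part 2.

Barycentric coordinates are Lipschitz in $p$. Observing the label therefore adds $O(\int\|T(x)-x\|\,dU)$ to the total variation per item. This is $O(\delta)$ for $k=1$ and $O(\delta^2)$ for $k=2$, which proves part 3. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 8.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\mathbb S$, put $v=\{\log\mathbb S(2n)+\log(4/\alpha)\}/n$. A law $\mu$ and its empirical law $\mu_n$ satisfy each of
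$$\mu-\mu_n\le2\sqrt{v\mu},\qquad\mu_n-\mu\le2\sqrt{v\mu_n}$$
throughout the class with probability at least $1-\alpha$.

For $\mathcal S_\ell$ we have $\log\mathbb S(2n)=O(\ell\log n)$. Take a union bound over $\ell\le n$, larger $\ell$ being trivial, and apply Bernstein's inequality to the number of gross errors. With probability at least $1-1/n$, the beliefs $p_t$ are then spread and witness that $g$ fits. The rest of the proof is deterministic.

We may assume that $\varepsilon$ is small. Put $\delta=\varepsilon\log(1/\varepsilon)$. All asymptotic notation refers to $\varepsilon\to0$, uniformly over the data and the fit. Constants may depend on points and neighbourhoods fixed in advance.

Let $\hat g$ fit, with spread sequence $(q_t)$. Discard the items that are exceptional for either fit. Since $\eta=o(\delta^k)$ and $n^{\beta-1}\le\delta^k$, there is $\omega=o(1)$ such that the remaining items have the following property.

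> **(N)** Every $W\in\mathcal S_\ell$ with $U(W)\ge\delta^k(\omega+\ell n^{-\beta/2})$ contains some $p_t$ and some $q_{t'}$.

*Step 1: a rescaling close to the identity.* For each $i$, cut $[0,1]$ into $\lceil\delta^{-k}\rceil$ intervals of equal $U_i$-mass, called cells. Form the law that gives each cell its share of the $p_{ti}$ and is proportional to $U_i$ within the cell. Do the same for the $q_{ti}$. Both laws are comparable to $U_i$, because the sequences are spread. By Lemma 13, the increasing map $h_i$ from the first law to the second is $L$-bi-Lipschitz for a constant $L$.

Suppose item $t$ has rank $j$ among the answers to question $i$, with ties broken arbitrarily. Then $p_{ti}$ and $q_{ti}$ are within $2\sigma$ of the $j$th order statistics of their sequences. These order statistics share cells with two quantiles that $h_i$ matches. So $|q_{ti}-h_i(p_{ti})|$ is at most a constant times the sum of $\sigma$ and the lengths of those two cells.

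All cells have length $o(1)$, and by (N) both sequences are $o(1)$-dense in $\mathcal C$. Every subsequential limit of the maps $h$ is thus a rescaling that maps $\mathcal C$ onto itself. By the Arzelà–Ascoli theorem and Theorem 3,
$$\|h-\mathrm{id}\|_\infty=o(1),\qquad q_t=p_t+o(1). \tag{4}$$
By Lemma 13, the cells have length $O(\delta)$ outside fixed neighbourhoods of the ends with $d_e>k$. For $p_{ti}$ outside those neighbourhoods,
$$q_{ti}=h_i(p_{ti})+O(\delta). \tag{5}$$

*Step 2: long relations make $h$ locally affine.* Take a long identity or, if $k\ge2$, any long relation. Fix $x^0$ in the interior of $D$. We show that each $h_j$ with $j\in S$ is within $O(\delta)$ of an affine function on a fixed neighbourhood of $x_j^0$.

Number the coordinates in $S$ from $1$ to $s$. Put $y_j=a_j(x_j-x_j^0)/c_1$, with $c_1>0$ small and fixed. The relation becomes $\sum_jy_j\le0$, and $h_j$ becomes an increasing $L$-bi-Lipschitz map $H_j=\mathrm{id}+o(1)$.

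Let $G-\mathrm{id}\in\mathcal A$ be nearest to $H-\mathrm{id}$ in $L^1[-1,1]$. Then $G$ preserves $\Sigma$, and its slope $1+\lambda$ is $1+o(1)$. Define
$$\xi^+=H-G,\qquad\xi^-=H^{-1}-G^{-1},\qquad I_j^+=[-1,1],\qquad I_j^-=H_j([-1,1]).$$
These functions are uniformly Lipschitz, and $\xi_j^-\circ H_j=-\xi_j^+/(1+\lambda)$. Let $M$ be the largest value of $|\xi_j^\pm|$ on $I_j^\pm$, over all $j$ and both signs. We must show that $M=O(\delta)$.

For either sign and a large constant $C_1$, the following holds.

> **(V)** Let $X_1,\dots,X_s\subseteq[-2,2]$ be unions of at most $\ell$ intervals, and suppose $\sum_j\xi_j^\pm(y_j)>C_1\delta$ throughout $\prod_jX_j$. Then $\Sigma\cap\prod_jX_j$ has measure at most $C\delta(\omega+\ell n^{-\beta/2})$.

To see this, let $W$ be the set where $\sum_jy_j\ge-\delta$ and each $y_j$ is within $\delta$ of $X_j$. For an identity, $U(W)$ is at least a constant times the measure in (V). For a facet it is at least $c\delta$ times that measure, and in this case $k\ge2$. If the conclusion failed, (N) would give an item with $p_t\in W$. For the plus sign, (5) would then give $\sum_jy_j>0$ at $q_t$, although $q_t\in\mathcal C$. For the minus sign, exchange $p$ and $q$.

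We first bound the average error. Cut each $I_j^+$ into equal bins of length comparable to $\delta$, and use their images as the bins of $I_j^-$. Fix $\theta>0$. Sort the bins of each interval into $O(1/\theta)$ groups, so that $\xi_j^\pm$ varies by at most $\theta M+O(\delta)$ within a group. Apply (V), with $\ell=O(1/\delta)$, to each of the boundedly many products of groups. Outside a set of measure $o(1)$ we obtain
$$\sum_jH_j^{\pm1}(y_j)=\sum_j\xi_j^\pm(y_j)\le C(\theta M+\delta)\qquad\text{on }\Sigma\cap\prod_jI_j^\pm. \tag{6}$$

The bound for $H^{-1}$ gives a lower bound for $H$. Suppose $y\in\Omega$ has $\sum_jH_j(y_j)=-w<0$. Then $\tilde y=H(y)+(w,0,\dots,0)$ lies in $\Sigma$ and has $\sum_jH_j^{-1}(\tilde y_j)\ge w/L$. The map $y\mapsto\tilde y$ changes measure by a bounded factor, because it equals $H$ on the last $s-1$ coordinates. Also $\tilde y\in\prod_jI_j^-$ unless $y_1=1-o(1)$.

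So (6) bounds $|\sum_j\xi_j^+|$ by $C(\theta M+\delta)$ on $\Omega$, outside a set of measure $o(1)$. On that set it is at most $sM$. Lemma 11 gives
$$\|\xi^+\|_1\le C(\theta M+\delta), \tag{7}$$
where $C$ does not depend on $\theta$.

We now pass to the uniform error. Call a bin of $I_j^+$ *$v$-bad* if $|\xi_j^+|>v$ somewhere on it, and let $b(v)$ count the $v$-bad bins over all $j$. Take $v\ge v_0=C_2(\delta+\|\xi^+\|_1)$. For $C_2$ large, the Lipschitz bound and Markov's inequality make the total length of the $v$-bad bins smaller than any prescribed constant.

Suppose $b(2sv)>0$. At least $b(2sv)/(2s)$ of the $2sv$-bad bins share an index $i$ and a sign of $\xi_i^+$. Let $X_i$ be their union. For $j\ne i$, let $X_j$ be the union of the bins that are not $v$-bad. If the sign is positive, (V) applies to the sets $X_j$ and to $\xi^+$. If it is negative, (V) applies to the sets $H_j(X_j)$ and to $\xi^-$. In both cases $\ell\le2b(v)$.

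Every slice $\{y_i=u\}$ of $\Sigma\cap\prod_jI_j^\pm$ has measure bounded below, since $s\ge3$. The $v$-bad bins of the other coordinates remove at most half of it. So the set in (V) has measure at least $c\delta\,b(2sv)$, and
$$b(2sv)\le C\{\omega+b(v)n^{-\beta/2}\}.$$
As $b$ is an integer and $\omega=o(1)$, this gives $b(2sv)\le Cb(v)n^{-\beta/2}$. Initially $b(v_0)=O(n)$, so no bad bin remains after $\lceil4/\beta\rceil$ rounds. Hence $M\le C(\delta+\|\xi^+\|_1)$, with $C$ independent of $\theta$. Combining this with (7) and taking $\theta$ small gives $M=O(\delta)$.

*Step 3: $h$ is affine away from the ends.* Cover a compact subinterval of $(0,1)$ by finitely many overlapping neighbourhoods from Step 2. On it, $h_i$ is within $O(\delta)$ of one affine function, for every question that Step 2 treats. If $k=1$, these are all the questions.

If $k\ge2$, consider a short relation, written after negation as $x_i\le x_j$. For $u$ in a fixed compact subinterval of $(0,1)$, the points of $\mathcal C$ with both coordinates within $\delta$ of $u$ have measure at least $c\delta^2$. By (N) and (5), $h_i(u)\le h_j(u)+O(\delta)$. The same inequality holds for the inverses, so $h_i=h_j+O(\delta)$ there.

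By Lemma 10 there is now a tuple $A=o(1)$ of affine functions with
$$h_i(x)=x+A_i(x)+O(\delta)\quad\text{on each fixed compact subset of }(0,1). \tag{8}$$

We check that $A$ nearly satisfies every short or long relation. Put $\Psi(x)=\sum_Sa_iA_i(x_i)$. Near a fixed interior point of $D$, (5) and (8) give
$$\operatorname{sl}(p_t)-\operatorname{sl}(q_t)=\Psi(p_t)+O(\delta).$$
Let $p'$ be the projection of $p_t$ onto the affine hull of $D$. Since $A=o(1)$,
$$\Psi(p')=\{1+o(1)\}\operatorname{sl}(p_t)-\operatorname{sl}(q_t)+O(\delta).$$
By (N) and (4), every fixed neighbourhood of the point contains an item with $\operatorname{sl}(p_t)\le\delta$, for which $\Psi(p')\le C\delta$. It also contains an item with $\operatorname{sl}(q_t)\le\delta$, for which $\Psi(p')\ge-C\delta$.

Apply this near the vertices of a simplex of full dimension in the interior of $D$. Since $\Psi$ is affine, both bounds hold on a fixed smaller simplex, and so $\Psi=O(\delta)$ on $D$. After changing $A$ by $O(\delta)$, we may assume that $A\in\mathcal N_0$.

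Let $\Lambda$ be the diagonal matrix of the slopes of $A$. By (3), $1+\Lambda$ preserves the direction space $V_E$ of every face $E$.

*Step 4: $h$ nearly preserves $\mathcal C$ near a face of codimension at most $k$.* Let $E$ be such a face, and fix $x^0$ in its interior. Let $\mathcal K$ be the tangent cone of $\mathcal C$ at $x^0$. The set $x^0+\mathcal K$ coincides with $\mathcal C$ near $x^0$, and it is invariant under translation by $V_E$. A coordinate that equals $e$ on $E$ has $d_e\le k$, so (5) holds near $x^0$ in all coordinates.

Fix a small parallelotope $Q_1$ about $0$ spanning $V_E$, and a parallelotope $Q_0\subseteq\mathcal K$ spanning a complement of $V_E$ in $V_{\mathcal C}$. For $x\in\mathcal C$ near $x^0$, the set $x+\delta Q_0+Q_1$ lies in $\mathcal C$ and has measure at least $c\delta^k$. By (N) it contains some $p_t=x+v+O(\delta)$ with $v\in Q_1$.

The vector $v$ moves only coordinates that are bounded away from $0$ and $1$. Hence (5) and (8) give
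$$q_t=h(x)+(1+\Lambda)v+O(\delta).$$
Here $q_t\in x^0+\mathcal K$ and $(1+\Lambda)v\in V_E$. The same argument applies to $h^{-1}$. So, for $x\in\mathcal C$ in a fixed neighbourhood of $x^0$,
$$\operatorname{dist}(h(x),\mathcal C)+\operatorname{dist}(h^{-1}(x),\mathcal C)=O(\delta). \tag{9}$$

For $x\in\partial\mathcal C$ in a smaller neighbourhood, we claim that
$$\operatorname{dist}(h(x),\partial\mathcal C)\le C_3\delta. \tag{10}$$
Otherwise this distance $d$ satisfies $d/\delta\to\infty$ along a sequence, and $d\to0$ by (4). Choose $x'\in\mathcal C$ within $O(\delta)$ of $h(x)$. The maps
$$v\mapsto\{h^{-1}(x'+dv)-x\}/d,\qquad v\in V_{\mathcal C},\ \|v\|\le\tfrac12,$$
have a bi-Lipschitz subsequential limit that fixes $0$. By (9), its values lie in a closed half-space of $V_{\mathcal C}$ with $0$ on its boundary. This contradicts invariance of domain.

*Step 5: ends of depth at most $k$.* Let $(i,e)$ be such an end. Choose a long relation with $i\in S$ for which $E=D\cap\{x_i=e\}$ has codimension at most $k$, and apply Step 4 to $E$. Fix a closed ball $P$ in the interior of $D$, and put $P_\rho=x^0+\rho(P-x^0)$.

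We claim that there are constants $C_4$ and $\rho_0$ with the following property. For $C_4\delta\le\rho\le\rho_0$, the set $h(P_\rho)$ is within $O(\delta)$ of one face $D'$ on which $S$ is a minimal dependent set. If $D=\mathcal C$, this is (9).

Suppose that $D$ is a facet and that the claim fails with the constant $C_3$. It then fails along a sequence with $\varepsilon\to0$, $\rho\to0$ and $\rho/\delta\to\infty$. Choose $x'\in\mathcal C$ within $O(\delta)$ of $h(x^0)$. Pass to a subsequence along which each facet's slack at $x'$, divided by $\rho$, is either bounded or tends to infinity.

Since $x'\to x^0$, the facets of the first kind contain $x^0$, so their equations are consistent. Some $\bar x=x'+O(\rho)$ in the affine hull of $\mathcal C$ satisfies all of them. This point lies in $\mathcal C$, on exactly those facets.

The maps $y\mapsto\{h(x^0+\rho y)-\bar x\}/\rho$ have a locally uniform subsequential limit, which is coordinatewise increasing and bi-Lipschitz. By (9), it maps the tangent cone at $x^0$ onto the tangent cone at $\bar x$, which is constant along the subsequence. Both cones are proper in the limits of the magnified cubes.

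By Lemma 12, the limit maps the cone of $D$ onto the cone of a facet $D'$ with the same minimal dependent sets. It maps the compact set $P-x^0$ into the interior of that cone. So $h(P_\rho)$ is eventually at distance at least $c\rho\gg\delta$ from every other facet. By (10) it is within $C_3\delta$ of $D'$. This contradiction proves the claim.

The equation on $D'$ gives $\sum_Sa_j'h_j(x_j)=b'+O(\delta)$ on $P_\rho$, with all $a_j'\ne0$ and coefficients from a finite list. Apply the second part of Lemma 11 after magnifying the arguments by $1/\rho$. It gives an affine function $\alpha_\rho$ within $O(\delta)$ of $h_i$ on $e+\rho X$. Here $X$ is a fixed interval of positive length, bounded away from $0$.

Let $\rho$ run through a geometric sequence from $C_4\delta$ up to $\rho_0$. Choose its ratio close enough to $1$ that consecutive intervals overlap in a length comparable to $\rho$. Consecutive values $\alpha_\rho(e)$ then differ by $O(\delta)$.

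The first value is $e+O(\delta)$, because $h_i$ is Lipschitz and fixes $e$. The last is $e+A_i(e)+O(\delta)$, by (8). There are $O(\log(1/\delta))$ terms, so
$$A_i(e)=O(\delta\log(1/\delta)).$$

*Step 6: conclusion.* By Lemma 14, evaluation at the ends of depth at most $k$ is injective on the finite-dimensional space $\mathcal N_0$. Hence $A=O(\delta\log(1/\delta))$.

Let $\tau\le g_i(f)\le1-\tau$. By (N) there are items with $p_{ti}-g_i(f)$ in $[2\delta,3\delta]$ and in $[-3\delta,-2\delta]$. Since $\sigma<\delta$, their answers lie on opposite sides of $f$. Monotonicity of $\hat g_i$, with (5) and (8), gives
$$|\hat g_i(f)-g_i(f)|=O(\delta\log(1/\delta))=O(\varepsilon\log^2(1/\varepsilon)).$$
For arbitrary $f$, make the same comparison using (4) and intervals of any fixed small length. On a side with no room for such an interval, use $0\le\hat g_i\le1$. This gives $\Delta=o(1)$. ∎

**Proof of Corollary 9.** By (1), $\mathbb E|\hat g_i(F_i)-p_i|\le\Delta+\sigma+\eta$. For $\mathcal H\subseteq\sigma(F)$ we have $\mathbb E[Z_i\mid\mathcal H]=\mathbb E[p_i\mid\mathcal H]$. If $\hat g_i(F_i)$ is $\mathcal H$-measurable, Jensen's inequality therefore gives the same bound for $\mathbb E|\hat g_i(F_i)-\mathbb E[Z_i\mid\mathcal H]|$. Taking $\mathcal H=\sigma(F_i)$ and $\mathcal H=\sigma(\hat g(F))$ proves the first two claims.

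The excess Brier score over $p_i$ is $\mathbb E\{\hat g_i(F_i)-p_i\}^2$, which obeys the same bound. No function of $F$ scores better than $p_i$. ∎
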